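# The Approximability Threshold of Optimal Flow Control in Acyclic Networks with Uncontrollable Routings and Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the problem of meeting precedence-constrained fluid requirements in an acyclic network, with partly uncontrollable routing, using as little fluid as possible. Reveliotis and Bountourelis solved it by a mixed integer program of exponential size and proved it NP-hard. Let k be the number of nodes with a positive requirement, and let w and h be the width and height of their precedence order. We give an exact formulation of polynomial size and a polynomial-time algorithm with ratio min{√(2k), w, h}. Our main result is that all three exponents are optimal, unless 3-SAT with n clauses has a randomized algorithm with running time 2^{O(n^{1−δ})} for some δ > 0. Under this assumption, no polynomial-time algorithm has ratio max{√k, w, h}^{1−ε} for any fixed ε > 0, even when only the source is controllable and the order consists of disjoint chains. Assuming only P ≠ NP, we exclude every ratio that is polylogarithmic in the number of nodes.

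## 1 Introduction

Fluid models replace a discrete scheduling or routing problem by a continuous one, in the hope that the latter is easier to optimize. When the fluid model is itself NP-hard, its usefulness depends on how well it can be approximated.

We address this question for the model of Reveliotis and Bountourelis [1], which arose from a sampling problem in disassembly planning. Fluid enters an acyclic network at unit rate. Some nodes route it as a controller chooses, and the others split it in fixed proportions. Each node must collect a prescribed amount, and it may start only when its successors have finished. Theorem 1 of [1] obtains an optimal policy from a mixed integer program (MIP) whose size can be exponential. Theorem 2 of [1] proves NP-completeness by a reduction from preemptive scheduling on two unrelated machines. We know of no later approximation results for this problem.

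The closest lower bounds concern discrete models. They include those for shortest common supersequences [2], loading time scheduling [3], resource scheduling [4] and unique-machine precedence scheduling [5]. For instance, the bounds of [4, 5] in terms of instance size are a fixed power of its logarithm, assuming that NP has no quasi-polynomial algorithms. The closest work in method is that of Dinur and Manurangsi [6]. Under the Exponential Time Hypothesis (ETH), they obtain nearly optimal hardness for binary constraint problems in terms of the number of variables.

Our main lower bound uses the following assumption.

**Hypothesis H.** *There is no δ > 0 for which satisfiability of 3-CNF formulas with n clauses can be decided, with bounded error, in time 2^{O(n^{1−δ})}.*

Hypothesis H follows from randomized ETH, but it is also compatible with running times such as 2^{n/(log n)^{100}}. This distinction matters because preprints claiming to refute ETH are reported in [7]. We have not examined those preprints. To contradict H, an algorithm would have to save a fixed power of n in the exponent.

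The contributions are as follows. First, Section 2 replaces the MIP of [1] by one with k² binary variables. Second, Section 3 gives a polynomial-time algorithm with ratio min{√(2k), w, h}. Both results are elementary and unconditional. Third, Section 4 proves the main result: under H, none of the three exponents can be lowered. The hard networks have superpolynomially many nodes relative to k, so this threshold concerns k, w and h, and not the network size. Finally, we prove a weaker bound in terms of the network size that assumes only P ≠ NP.

## 2 Problem definition and formulation

**Problem definition.** Let G = (V, E) be an acyclic digraph with a single source v₀, into which fluid is pumped at unit rate. Fluid leaves at the leaves and is conserved elsewhere. An *uncontrollable* node divides its inflow among its outgoing edges in given rational proportions. A *controllable* node divides it as the policy prescribes, possibly varying over time.

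Each node v has a rational requirement F̄(v) ≥ 0. It is *activated* once all its successors are completed. It is *completed* once F̄(v) units have passed through it after its activation. We assume that all nodes can be completed, and write OPT for the least time needed to do so.

Let D = {v : F̄(v) > 0} be the set of *demand nodes*, and let k = |D|. For distinct v, v′ ∈ D, write v′ ≺ v if G has a path from v to v′. The *width* w and the *height* h are the largest sizes of an antichain and of a chain in (D, ≺). Equation 5 of [1] can also be read as declaring nodes with zero requirement complete from the start. Under that reading, ≺ is defined by paths inside D, and all our proofs are unchanged.

**Example.** Take unit requirements at a₁ ≺ a₂ and b₁ ≺ b₂, with no flow on the precedence edges. The source feeds two uncontrollable nodes. The first splits its inflow evenly between a₁ and b₂, and the second between a₂ and b₁. Four units would suffice without the precedence constraints. With them, whichever of a₁ and b₁ finishes first has wasted the flow sent to its partner, and OPT = 6.

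**A formulation of polynomial size.** Let 𝒳 be the cone of nonnegative edge volumes that satisfy conservation and the prescribed proportions. For X ∈ 𝒳, let X(v) be the volume through v, and put |X| = X(v₀). Integrating a policy over a time interval gives a member of 𝒳. Conversely, a nonzero X ∈ 𝒳 is realized by holding the rates X/|X| for time |X|. This is the averaging argument of [1, Proposition 1].

We index phases by their position in the schedule, a standard device [8], instead of by the set of completed nodes. For v ∈ D and 1 ≤ l ≤ k, take variables X^l ∈ 𝒳, z_{v,l} ≥ 0 and b_{v,l} ∈ {0,1}. Minimize Σ_l |X^l| subject to

$$z_{v,l}\le X^l(v),\qquad \sum_l z_{v,l}=\bar F(v),\tag{1}$$

$$\bar F(v)\,b_{v,l}\le\sum_{l'<l}z_{v,l'},\qquad z_{v,l}\le \bar F(v)\,b_{v',l}\quad(v'\prec v).\tag{2}$$

**Proposition 1.** *This MIP has value OPT, and realizing the volumes X¹, …, X^k of an optimal solution in order is an optimal policy.*

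*Proof.* Given a policy, let τ₁ ≤ … ≤ τ_k be the completion times of the demand nodes, and put τ₀ = 0. Let X^l be the volume conveyed during [τ_{l−1}, τ_l], and let z_{v,l} be the part of F̄(v) collected then. Set b_{v,l} = 1 exactly when v is complete at time τ_{l−1}. If z_{v,l} > 0, every v′ ≺ v finishes before τ_l, and hence by τ_{l−1}. So (1) and (2) hold.

Conversely, realize a feasible solution. We show by induction on l that each v has collected at least Σ_{l′≤l} z_{v,l′} after phase l. If z_{v,l} > 0, then (2) and the induction hypothesis show that v is activated when phase l starts. By (1), at least z_{v,l} passes through it in that phase. □

## 3 An approximation algorithm

For S ⊆ D, consider the linear program

c(S) = min{ |X| : X ∈ 𝒳, X(v) ≥ F̄(v) for all v ∈ S }.

If all nodes of S are activated, realizing an optimal X completes them. We call this *running* S. We have

$$c(S)\le \mathrm{OPT}\ \text{ for every } S,\qquad \sum_{v\in S}c(\{v\})\le\mathrm{OPT}\ \text{ for every chain } S.\tag{3}$$

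The first bound follows by integrating an optimal policy. The second holds because the nodes of a chain collect their fluid in disjoint intervals. We combine these bounds with the classical greedy partition of an order into chains and antichains (see [9]).

**Theorem 1.** *A policy of duration at most min{√(2k), w, h}·OPT can be computed in polynomial time.*

*Proof.* For each l = 0, …, k, build a policy as follows. Remove a longest chain from D, l times in succession. Let h_l be the height of what remains. Split the remainder into antichains S₁, …, S_{h_l} by repeatedly taking its minimal elements.

For j = 1, …, h_l, first run the unfinished removed nodes that precede a member of S_j, one at a time in an order consistent with ≺. Then run S_j. At the end, run the other removed nodes in the same way.

If a removed node precedes a member of S_j, then by transitivity its unremoved predecessors lie in earlier antichains. So every node is activated when it is run. By (3), the duration is at most (l + h_l)·OPT.

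Output the best of these policies, and let z = min_l (l + h_l). Clearly z ≤ h. For l < z, the (l+1)-st removed chain has h_l ≥ z − l elements. Hence k ≥ z(z+1)/2, and z ≤ √(2k).

Finally, c is subadditive, so each policy has duration at most Σ_{v∈D} c({v}). By Dilworth's theorem, D can be partitioned into w chains. By (3), the sum is therefore at most w·OPT. □

## 4 Complexity considerations

The main result is the following reduction.

**Theorem 2.** *For every ε ∈ (0,1) there are δ > 0 and a randomized algorithm that maps a 3-CNF formula with n clauses, in time 2^{O(n^{1−δ})}, to a flow control instance and a number T. With probability at least 0.9:*

*(i) if the formula is satisfiable, then OPT ≤ T;*

*(ii) otherwise, OPT > T·max{√k, w, h}^{1−ε}.*

*In the instance, only the source is controllable, all positive requirements are equal, and (D, ≺) is a disjoint union of chains.*

A polynomial-time algorithm takes time 2^{O(n^{1−δ})} on this instance, which gives the following.

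**Corollary 1.** *Under Hypothesis H, for every ε ∈ (0,1), no polynomial-time algorithm, even a randomized one, approximates OPT within max{√k, w, h}^{1−ε}. Thus each of the three exponents in Theorem 1 is optimal.*

In the reduction, a satisfying assignment tells each chain how long to wait at each of d nested time scales. With these delays, a single routing decision advances many chains at once. Without a satisfying assignment, a policy loses a large factor at almost every scale.

Nested products [2] and their random sparsification [10] are known devices. A plain product of d tests, however, also multiplies the overheads incurred in the satisfiable case. We use one family of tests for all scales, so that this overhead is paid once. The main work is to show that the losses in the unsatisfiable case still multiply.

**From chains of jobs to networks.** Fix constants d and r and an integer M. Consider the complete r-ary tree of depth d. Its leaves are the sequences i ∈ [r]^d, and the ancestors of i are the vertices u_j = (i₁, …, i_{j−1}). Thus u₁ is the root and u_{d+1} = i.

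A *chain* consists of jobs (p, i), with p ∈ {0, …, M−1}^d and i a leaf. They are ordered lexicographically by (p₁, i₁, …, p_d, i_d). Suppose we are given several chains, with k jobs in all, and a set of *actions*. Each action *serves* some jobs, and each job is served by some action.

Build a network with a controllable source, a dump, and an uncontrollable node for each action and each job:

- The source has an edge to every action.
- An action sends the fraction 1/(2k) of its inflow to each job it serves.
- A job sends the fraction 1/(4k²) to the preceding job of its chain, if there is one.
- All other flow goes to the dump.

Jobs have requirement 1/(2k), and other nodes have requirement zero. The order ≺ is then exactly the given union of chains.

A set 𝓛 of actions *covers* a chain if there are numbers p_u ∈ {0, …, M−1}, one for each internal vertex u, such that for every leaf i the job ((p_{u₁}, …, p_{u_d}), i) is served by a member of 𝓛.

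**Lemma 1.** *(a) If a sequence of T actions has, for each chain, a subsequence that serves its jobs one by one in order, then OPT ≤ T.*

*(b) Some set of O(OPT·M^{−d} log^{2d+1} k) actions covers all the chains.*

*Proof.* For (a), send all the flow to each action of the sequence for one time unit. In particular, OPT ≤ k.

For (b), take an optimal policy. A job receives at most OPT/(4k²) ≤ 1/(4k) from the next job of its chain. So, between its activation and its completion, at least half a unit of fluid enters the actions that serve it.

Draw m = ⌈2·OPT·ln(2k)⌉ independent samples. Each consists of a uniform time in [0, OPT] and an action drawn from the routing of the source at that time. The probability that a given job is served by no sample strictly between its activation and completion is at most 1/(2k). Hence some outcome, sorted by time, is a sequence of length m as in (a). Fix it, together with the positions that it assigns to the jobs.

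A *window* of scale l is an integer interval (z2^l, (z+2)2^l], where z ≥ 0 and 0 ≤ l ≤ ⌈log₂ m⌉ are integers. An interval of positions with size in (2^{l−1}, 2^l] lies in a window of scale l. Such a window contains at most three disjoint intervals of these sizes. So any M disjoint intervals are assigned to at least M/3 distinct windows.

Select every window independently with probability min{1, 3 ln(4dk)/M}, and take the union. Repeat this independently to obtain sets U₁, …, U_d.

Fix a chain and a prefix (p₁, i₁, …, p_{j−1}, i_{j−1}). The M values of p_j define blocks of jobs that span disjoint intervals of positions. With probability at least 1 − 1/(4dk), one of these intervals lies in U_j. There are at most dk choices of a chain and a prefix, so with probability at least 3/4 this holds for all of them.

Each position lies in O(log k) windows. By Markov's inequality, with probability at least 1/2 the set U₁ ∩ … ∩ U_d contains O(m·M^{−d} log^{2d} k) positions. Fix an outcome with both properties, and let 𝓛 consist of the actions at these positions.

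For any chain, choose the numbers p_u from the root downwards, each time taking a block that lies in the corresponding U_j. All the resulting jobs have positions in U₁ ∩ … ∩ U_d, so 𝓛 covers the chain. □

**The construction.** We use the quasi-linear PCP theorem [11], as stated in [6, Theorem 6]. There are constants η, Δ₀ > 0 and a polynomial-time map from 3-CNF formulas with n clauses to 3-CNF formulas Φ with n·log^{O(1)} n clauses, in which each variable occurs in at most Δ₀ clauses. If the input is satisfiable, so is Φ. Otherwise every assignment violates at least an η fraction of the clauses of Φ.

By the usual padding, we may assume that every clause has three distinct variables and that every variable occurs. Let Ω be the set of variables and M = |Ω|, so there are at least M/3 clauses. We may assume that M exceeds any given constant, since otherwise Φ can be decided directly. Put

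$$s=\lceil 7/\varepsilon\rceil,\quad C=25s^3,\quad d=sC,\quad r=3d^2,\quad R=r^d,$$

$$q=M^C,\qquad L=M^{d-4C},\qquad \kappa=M^{-1/100},\qquad \rho=\kappa^{1/R}.$$

The numbers in the first line are constants. Asymptotic notation refers to M → ∞.

For each leaf i and each *question* y ∈ [q], form a set A_{i,y} ⊆ Ω by including every variable independently with probability ρ. For a vector Q = (Q_i) of questions and a set I of leaves, let Q_I be the restriction of Q to I, and let

Z_I = ∩_{i∈I} A_{i,Q_i}, with Z_∅ = Ω.

A tree vertex used as a subscript stands for the set of leaves below it.

If F is a set of variables, or of clauses, let μ(F) be its density among all variables, or all clauses. Let F[Z] consist of the members of F whose variables all lie in Z. Put ℓ = 1 for variables and ℓ = 3 for clauses.

**Lemma 2.** *With probability 1 − o(1), all sets A_{i,y} have size at most 2ρM, and the following holds. For every F there is a set B(F) of at most M pairs (i, y) such that*

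$$\mu(F[Z_{I\cup J}])\ \ge\ \kappa^{\ell}\mu(F[Z_I])-\kappa^{12}\tag{4}$$

*whenever I and J are disjoint sets of leaves and (i, Q_i) ∉ B(F) for all i ∈ J.*

*Proof.* The size bound follows from Chernoff's inequality.

Let χ_{i,y} be the indicator that a variable, or clause, lies inside A_{i,y}, minus ρ^ℓ. For a set α of pairs (i, y) with distinct leaves, let χ_α be the product of the corresponding functions. Inner products are taken with respect to μ.

If α ≠ α′, then ⟨χ_α, χ_{α′}⟩ has mean zero. Changing the memberships of one variable changes it by at most 6Δ₀/M. There are only M^{O(1)} sets α. By McDiarmid's inequality, with probability 1 − o(1) all these inner products have absolute value at most M^{−1/3}. Assume that they do.

Let τ = 2^{−R}κ^{12}, and call α *heavy* if |⟨1_F, χ_α⟩| > τ. If there are N heavy sets, Cauchy–Schwarz applied to their signed sum gives

N²τ² ≤ N + N²M^{−1/3}.

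Hence N ≤ 2/τ² = O(M^{0.24}). Let B(F) be the union of the heavy sets. It has at most M elements.

Now expand μ(F[Z_{I∪J}]) = ⟨1_F, ∏_{i∈I∪J}(ρ^ℓ + χ_{i,Q_i})⟩. The terms with no factor χ_{i,Q_i}, i ∈ J, sum to ρ^{ℓ|J|}μ(F[Z_I]). Each of the other terms, of which there are at most 2^R, has absolute value at most τ. □

Fix sets with these properties. A partial assignment is *admissible* if it satisfies every clause inside its domain. We may assume that each A_{i,y} has an admissible assignment, since otherwise Φ is seen to be unsatisfiable. Let 𝒫 be the set of partial assignments whose domain is contained in some A_{i,y}.

A *type* consists of a question vector Q and, for every internal vertex u, a function g_u : 𝒫 → {0, …, M−1}. An *action* is a tuple (i, y, a, t), where a is an admissible assignment to A_{i,y} and t ∈ {0, …, 2M−1}^d. It serves the job (p, i′) of a chain of type (Q, g) exactly when

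$$i'=i,\qquad Q_i=y,\qquad t_j=p_j+g_{u_j}\big(a|_{Z_{u_j}}\big)\quad(1\le j\le d).\tag{5}$$

Every job is served by some action. The instance has all these actions and 2ML chains, whose types are independent and uniform.

**Agreement of partial assignments.** A *view* for a nonempty set I of leaves consists of Q_I and an admissible assignment to Z_I. The *distance* between two views is the density of the set of variables on which both assignments are defined and differ. Two views are *close* if their distance is at most κ^{10}. The next lemma adapts the agreement argument of [6], which goes back to Raz and Safra [12].

**Lemma 3.** *Suppose that Φ is unsatisfiable. Let S and S′ be independent random views for I and I′, each with uniformly distributed questions. Then they are close with probability at most q^{−1/4}.*

*Proof.* Suppose that this probability P exceeds q^{−1/4}. Let S₁ and S₂ be independent copies of S, and let Δ be the set on which they differ. Call them *far* if μ(Δ) > κ⁸.

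If both are close to S′, then μ(Δ ∩ Z_{I′}) ≤ 2κ^{10}. If they are also far, then (4) forces (i, Q_i) ∈ B(Δ) for some question of S′, because κ⁹ − κ^{12} > 2κ^{10}. So with probability at most M/q they are far and both close to S′.

With probability at least P/2, the view S′ is such that S is close to it with conditional probability at least P/2. Among these views, fix one for which the event of the previous paragraph has conditional probability at most 2M/(qP). Let ν be the law of S conditioned on being close to this view.

Two independent samples from ν are far with probability at most 8M/(qP³) ≤ κ⁸. Their expected distance is therefore at most 2κ⁸.

Let ν_ω(b) be the ν-probability that the variable ω is assigned the value b. Let σ(ω) be a value that maximizes it. The expected distance above is the average over ω of 2ν_ω(0)ν_ω(1). Hence the expected density of the variables on which a sample from ν contradicts σ is

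$$\mathbb E_\omega \min_b\nu_\omega(b)\ \le\ \big(\mathbb E_\omega\,\nu_\omega(0)\nu_\omega(1)\big)^{1/2}\le\kappa^4.\tag{6}$$

Let F be the set of clauses violated by σ, so that μ(F) ≥ η. Under ν, the questions avoid B(F) with probability at least 1 − 2M/(qP) ≥ 1/2. When they do, (4) gives μ(F[Z_I]) ≥ ηκ³ − κ^{12}. By admissibility, the sample contradicts σ on a variable of each of these clauses. So the left side of (6) is at least (ηκ³ − κ^{12})/(6Δ₀). This exceeds κ⁴ for large M, a contradiction. □

**Small sets of actions cover few types.** The next lemma is the central step. Its use of the chain rule is in the spirit of [13], and Step 3 uses the conditioning argument of correlation rounding [14].

**Lemma 4.** *If Φ is unsatisfiable, every set 𝓛 of at most L actions covers fewer than half of the types.*

*Proof.* Suppose not. For each covered type, fix numbers p_u and serving actions X_i ∈ 𝓛 that witness the covering. Choose a covered type (Q, g) uniformly, and independently a uniform leaf i with ancestors u_j. Put X = X_i.

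All logarithms, entropies and divergences in this proof have base M. Thus log 2 = o(1), and

$$H(X)\le d-4C=d(1-4/s).\tag{7}$$

For two laws P, P′ and an event 𝓔, the data processing inequality gives

$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le \mathrm{KL}(P\|P')+\log2.\tag{8}$$

For a group U of coordinates of the type, define its *deficiency*

def(U | W) = log|range(U)| − H(U | W).

Deficiency is nonnegative and obeys the chain rule. Conditioning on a further variable W′ raises it by an amount between 0 and H(W′). Consequently, the deficiencies of disjoint groups sum to at most that of their union. Since at least half of the types are covered, def(U | U′) ≤ log 2 for disjoint groups U and U′.

Define

K₀ = Q, and K_j = (Q, u_j, (g_{u_l}, p_{u_l})_{l≤j}) for 1 ≤ j ≤ d.

For each j ≥ 1, draw Y_j from the conditional law of X given K_j, using fresh randomness. Given K_j, the actions X and Y_j are independent, identically distributed, and independent of Y₁, …, Y_{j−1}. Both satisfy the condition on the question and the j-th equation in (5), with p_j = p_{u_j}.

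Let P_j be the probability that the assignments of X and Y_j coincide on Z_{u_j}. Step 1 shows that X has large entropy unless the P_j are large. Steps 2 and 3 show that they are small on average.

*Step 1: distinct assignments require entropy.* Put K′ = (K_{j−1}, u_j) and α_j = I(X; K_j | K′). By the chain rule, Σ_j α_j ≤ H(X).

We first check that def(g_{u_j} | K′) ≤ 1. This is clear for j = 1. For j > 1, the functions at the r children of u_{j−1} have joint deficiency at most j − 1 + log 2 given K_{j−1}, because each p_u has entropy at most 1. The vertex u_j is an independent uniform child, so the claim follows on dividing by r.

Draw s independent copies of X given K_j. Compare the law of K′, g_{u_j} and these copies with the following reference law: K′ is unchanged, g_{u_j} is uniform and independent, and the copies are drawn independently given K′ alone. The divergence is at most 1 + sα_j. To see this, include p_{u_j} in both laws, with its true conditional law given (K′, g_{u_j}), and apply the chain rule.

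Let 𝓔 be the event that the s assignments have pairwise distinct restrictions to Z_{u_j}, while the numbers t_j − g_{u_j}(a|_{Z_{u_j}}) of the s actions are equal. Its reference probability is at most M^{−(s−1)}. Under the true law these numbers all equal p_{u_j}, so 𝓔 has probability at least 1 − s²P_j. By (8),

(1 − s²P_j)(s − 1) ≤ 1 + sα_j + o(1).

Dividing by s and summing over j gives

$$H(X)\ge d(1-2/s)-s^2\sum_jP_j-o(1).\tag{9}$$

To bound P_j, let c = u_{j+1} and c′ be the children of u_j above the leaves of X and Y_j. Given (K_j, Y₁, …, Y_{j−1}), they are independent and uniform. Let Δ be the set of variables on which the assignments of X and Y_j are both defined and differ.

Suppose that Δ ∩ Z_{u_j} is empty. Apply (4), with I the leaves below c or c′ and J the other leaves below u_j. It shows that one of the following events occurs:

- 𝓡_j: some leaf i′ below a child of u_j other than c and c′ has (i′, Q_{i′}) ∈ B(Δ).
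- 𝓒_j: μ(Δ ∩ Z_c ∩ Z_{c′}) ≤ κ^{10}.

Hence P_j ≤ Pr(𝓡_j) + Pr(𝓒_j).

*Step 2: the events 𝓡_j.* In a random ordering of the children, a given third child precedes both c and c′ with probability at least 1/3. So, for each j, we can fix an ordering of [r] for which 𝓡_j occurs with a witness preceding both c and c′ with probability at least Pr(𝓡_j)/3.

These orderings define a lexicographic order of the leaves. Let Q^{<u} be the questions of the leaves that precede the subtree of u. Let W₀ be constant, and put

W_j = (u_{j+1}, Y₁, …, Y_j, Q^{<u_{j+1}}), β_j = I(X; W_j | W_{j−1}).

Each W_j determines W_{j−1}, so Σ_j β_j ≤ H(X) ≤ d.

For j > 1, the index i_{j−1} is uniform and independent of the type, u_{j−1} and Y₁, …, Y_{j−1}. Each Y_l has entropy at most d. The chain rule over the ordered children of u_{j−1} therefore gives

$$\operatorname{def}(Q_{u_j}\mid W_{j-1})=\frac1r\operatorname{def}\big(Q_{u_{j-1}}\mid u_{j-1},Y_1,\dots,Y_{j-1},Q^{<u_{j-1}}\big)\le\frac{d^2}{r}=\frac13 .$$

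The bound 1/3 also holds for j = 1.

Let Q* be the questions below the children of u_j that precede both c and c′, and put W′ = (W_{j−1}, c, c′). Then

$$\operatorname{def}(Q^*\mid W',X,Y_j)=\operatorname{def}(Q^*\mid W')+I(Y_j;Q^*\mid W')+I(X;Q^*\mid W',Y_j).\tag{10}$$

The first term on the right is at most 1/3, because c and c′ are independent of Q given W_{j−1}. Exchanging X and Y_j preserves their joint law with (Q, W_{j−1}) and leaves Q* unchanged. So the second term equals I(X; Q* | W′). Since W_j determines (W′, Q*, Y_j), the second and third terms are each at most β_j.

The left side of (10) is the divergence from the law in which Q* is resampled uniformly. The pair (X, Y_j) determines B(Δ). Under that law, Q* therefore meets B(Δ) with probability at most M/q ≤ M^{−C/2}. By (8),

(C/6)·Pr(𝓡_j) ≤ 1/3 + 2β_j + o(1).

Summing over j, we obtain

$$\sum_j\Pr(\mathcal R_j)\le 14d/C+o(1).\tag{11}$$

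*Step 3: the events 𝓒_j.* Fix j and condition on the value of u_j. For every child b of u_j, independently given K_j, draw an action X^b from the law of X given K_j and u_{j+1} = b. Put S_b = (Q_b, X^b). Restricting the assignment of X^b to Z_b turns S_b into a view. The probability of 𝓒_j given c ≠ c′ is the probability that the views of two random distinct children are close.

Let b₁, …, b_r be an independent uniform ordering of the children. Let O_l consist of this ordering and S_{b₁}, …, S_{b_l}. Define

f(l) = H(X^{b_{l+1}} | Q_{b_{l+1}}, O_l).

Since 0 ≤ f ≤ d, some l < d has f(l) − f(l+1) ≤ 1. Fix this l. For every m ≤ d, symmetry among the last r − m children gives

$$\operatorname{def}(Q_{b_{m+1}}\mid O_m)\le\frac{md+\log 2}{r-m}\le\frac12 .$$

Write b = b_{l+1} and b′ = b_{l+2}. Define a reference law in which O_l is unchanged and S_b, S_{b′} are independent given O_l. In each of the two, the questions are uniform, and the action has its true conditional law given these questions and O_l. Where that law is undefined, use any action that has its leaf below the child and matches the questions.

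By the chain rule and symmetry, the divergence of the true law from this one is

$$\operatorname{def}(Q_b\mid O_l)+\operatorname{def}(Q_{b'}\mid O_{l+1})+f(l)-f(l+1)\le2.$$

By Lemma 3, the two views are close with reference probability at most M^{−C/4}. By (8), their true probability of being close is at most 8/C + o(1). Since Pr(c = c′) = 1/r ≤ 1/C,

$$\Pr(\mathcal C_j)\le 9/C+o(1).\tag{12}$$

Together, (11) and (12) give Σ_j P_j ≤ 23d/C + o(1). As C = 25s³, inequality (9) yields H(X) ≥ d(1 − 3/s) − o(1). This contradicts (7). □

**Proof of Theorem 2.** The number of actions and the size of 𝒫 are 2^{O(ρM)}. Since M ≤ n·log^{O(1)} n, the network can be built in time 2^{O(n^{1−δ})} with δ = 1/(200R). Put T = Rq(2M)^d.

Suppose that σ satisfies Φ. List the actions (i, y, σ|_{A_{i,y}}, t) in lexicographic order of (t₁, i₁, …, t_d, i_d, y). There are T of them. In a chain of type (Q, g), the job (p, i) is served by the listed action with y = Q_i and

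t_j = p_j + g_{u_j}(σ|_{Z_{u_j}}).

For a fixed chain, the shift added to p_j depends only on i₁, …, i_{j−1}. So this map from jobs to actions is strictly increasing, and Lemma 1(a) gives OPT ≤ T.

Suppose that Φ is unsatisfiable. There are at most 2^M actions, and hence at most 2^{ML} nonempty sets of at most L actions. By Lemma 4, each of these sets covers all 2ML sampled chains with probability at most 2^{−2ML}. So with probability 1 − o(1), none does. Lemma 1(b) then gives

OPT ≥ L·M^{d−1} = M^{2d−4C−1} ≥ T·M^{d−6C}.

Finally, w = 2ML ≤ M^d, h = RM^d ≤ M^{d+1}, and k = wh. Therefore

max{√k, w, h}^{1−ε} ≤ M^{(d+1)(1−7/s)} < M^{d−6C}. □

**A bound that assumes only P ≠ NP.** A single time scale already strengthens the NP-hardness result of [1].

**Proposition 2.** *For every constant c, it is NP-hard to approximate OPT within (log |V|)^c, even on the restricted instances described in Theorem 2.*

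*Proof.* A Label Cover instance is a biregular bipartite graph with, for each edge e, a map π_e from left labels to right labels. A labeling satisfies e if π_e maps the label of its left end to that of its right end. For every constant c′, it is NP-hard to distinguish satisfiable instances of size n from those in which every labeling satisfies at most a (log n)^{−c′} fraction of the edges [15, 16]. Duplicating vertices preserves the optimal fraction, so assume that both sides have N vertices.

Take d = 1, r = 2 and a prime M with n⁴ < M ≤ 2n⁴. Identify the right labels with distinct residues modulo M. Create a chain for each edge e and each residue λ. Create an action (x, a, t) for each vertex x, each label a of x, and each 0 ≤ t < 2M. In the chain (e, λ), this action serves

- the job (p, 1), if x is the left end of e and t = p + (λπ_e(a) mod M);
- the job (p, 2), if x is the right end of e and t = p + (λa mod M).

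The network has polynomial size. Given a satisfying labeling, list for each t in turn its N left actions and then its N right actions. By Lemma 1(a), OPT ≤ 4MN.

Conversely, suppose that OPT ≤ 4MN(log |V|)^c. Lemma 1(b) gives a covering set of mN actions, with m = O(log^{c+3} n). It contains fewer than M pairs of actions. So, for every edge e, one pair (x, a, t), (x′, a′, t′) covers two chains of e. For both values of λ,

λ(π_e(a) − a′) ≡ t − t′ (mod M),

and hence π_e(a) = a′.

At least half of the edges have at most 4m actions of the set at each end. Labeling each vertex by a random one of its actions therefore satisfies an expected fraction of at least 1/(32m²) of the edges. Taking c′ = 2c + 7 completes the proof. □

## 5 Conclusion

The flow control problem of [1] has an exact MIP of polynomial size and a polynomial-time approximation with ratio min{√(2k), w, h}. Under Hypothesis H, each of these exponents is optimal, even with a single controllable node and precedence constraints that form disjoint chains. It remains open whether the same threshold follows from P ≠ NP, and what the best ratio is as a function of |V|.

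## References

[1] S. Reveliotis and T. Bountourelis, "Optimal flow control in acyclic networks with uncontrollable routings and precedence constraints."

[2] T. Jiang and M. Li, "On the approximation of shortest common supersequences and longest common subsequences," *SIAM J. Comput.*, vol. 24, 1995.

[3] R. Bhatia, S. Khuller, and J. Naor, "The loading time scheduling problem," *J. Algorithms*, vol. 36, pp. 1–33, 2000.

[4] R. Das and H. Sun, "Almost tight approximation hardness and online algorithms for resource scheduling," arXiv:2509.01086, 2025.

[5] V. Guruswami, X. Ren, and S. Tang, "Inapproximability of unique-machine precedence scheduling for unit-length jobs," arXiv:2607.26590, 2026.

[6] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," arXiv:1805.03867, 2018.

[7] "Faster approximation schemes for scheduling on related machines," arXiv:2612.42845.

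[8] H. M. Wagner, "An integer linear-programming model for machine scheduling," *Naval Res. Logist. Quart.*, vol. 6, 1959.

[9] P. Erdős, J. Gimbel, and D. Kratsch, "Some extremal results in cochromatic and dichromatic theory," *J. Graph Theory*, vol. 15, 1991.

[10] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inform. and Comput.*, vol. 96, 1992.

[11] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[12] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," in *Proc. STOC*, 1997.

[13] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[15] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, vol. 57, 2010.

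[16] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.
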